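\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\MUD}[1]{\ensuremath{\mathrm{MUD}_{#1}}}

\begin{document}
\title{Service Reward for Queues with Deadlines: A Counterexample and a Restricted Optimality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raviv and Leshem state that their Maximum Utility with Dropping (MUD) policy is optimal for a single server with unit service times, two reward values and deadlines longer than two service times. We show that this statement is false. In a model that meets all their assumptions, Earliest Deadline First (EDF) earns more. We then give short proofs of restricted statements that are true for unit service times. Suppose that there are two rewards and one common relative deadline, and let MUD inspect its whole queue. On every input it then earns at least as much as any online policy that always serves the maximal number of jobs. It is optimal among all stationary online policies if, in addition, long arrival gaps occur and the two rewards are sufficiently close. For arbitrary deadlines and rewards, MUD without its reordering step never earns less than EDF.
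\end{abstract}

\section{Introduction}
A congested router cannot transmit every packet before its deadline. When packets carry different rewards, the scheduler has two aims: to send many packets and to send valuable ones. Raviv and Leshem \cite{RL18} proposed the MUD policy for this problem. Their main theorem \cite[Thm.~4]{RL18} states that MUD is optimal when service takes one time unit, there are two rewards, and the minimal deadline exceeds $2$. The claim is repeated in \cite{RL22}.

This paper began as an attempt to simplify the proof of that theorem. \emph{The theorem is false, so no proof at full strength exists.} We give a short disproof, followed by direct proofs of weaker statements that can take its place.

The problem without rewards is classical. Panwar, Towsley and Wolf \cite{PTW} proved that EDF is optimal in discrete time with unit service. The underlying exchange argument is also Glover's rule for matching in convex bipartite graphs \cite{Glover}. For equal lengths and equal relative deadlines, service in arrival order is optimal in continuous time as well; see Zhou and Li \cite[Lemma~8]{ZL}. Lemmas~\ref{grid} and~\ref{count} below are versions of these known facts.

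The closest work with rewards uses slotted time. Hajek \cite{Hajek} showed that no online policy guarantees more than $(\sqrt5-1)/2$ of the offline reward. This does not by itself refute \cite{RL18}, where online policies are compared on random input. Seri \cite{Seri} and Hajek and Seri \cite{HS} characterized the policies that maximize throughput and used the remaining freedom to favor some classes. Theorem~\ref{path} applies their idea in continuous time. Givan, Chong and Chang \cite{GCC} showed that certain policies which follow a most valuable feasible plan never lose more than a multiclass EDF. Theorem~\ref{edf} is a continuous-time analogue. The dropping rule, and the plan of counting all jobs and high-reward jobs separately, come from \cite{RL18}. Our proofs do not rely on any cited result.

Write \MUD{k} for the variant that chooses among the first $k$ waiting jobs. The policy of \cite{RL18} is \MUD2. For unit service times and the model of Section~\ref{model}, we prove the following.
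\begin{itemize}
\item In one model satisfying all the assumptions of \cite{RL18}, EDF is better than \MUD2 (Theorem~\ref{false}).
\item For any deadlines and rewards, \MUD1 earns at least as much as EDF on every input (Theorem~\ref{edf}).
\item For a common deadline and two rewards, \MUD\infty{} is best among the online policies that always serve the maximal number of jobs (Theorem~\ref{path}). It is optimal among all stationary online policies when the reward ratio is below an explicit bound (Theorem~\ref{opt}).
\item For Poisson arrivals, any common deadline above $2$ and any two rewards, \MUD\infty{} is better than \MUD2 (Theorem~\ref{look}).
\end{itemize}

Section~\ref{model} sets up the model. Sections~\ref{bench} and~\ref{mud} define the policies, Section~\ref{analysis} analyzes them, and Section~\ref{concl} concludes.

\section{The Queuing Model}\label{model}
Job $J_i$ arrives at time $t_i=t_{i-1}+A_i$ and reveals a deadline $D_i\le D_{max}$ and a reward $w_i\le w_{max}$. Its \emph{expiry time} is $e_i=t_i+D_i$. A single server needs one time unit per job. The reward is collected if service starts no later than $e_i$. When a completion and an arrival coincide, the completion and the choice of the next job are handled first.

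Statements about random input use two assumptions.
\begin{enumerate}[label=M\arabic*]
\item The gaps $A_i$, the deadlines and the rewards are independent i.i.d.\ sequences of positive numbers.
\item $\beta:=\mathbb P(A_i>D_{max}+1)>0$.
\end{enumerate}
M2 is slightly stronger than the condition $\mathbb P(A_i>D_{max})>0$ of \cite{RL18}. Gaps longer than $D_{max}+1$ cut the input into i.i.d.\ \emph{cycles}, each of which begins with an empty system. The number $K$ of jobs in a cycle is geometric with mean $1/\beta$.

As in \cite{RL18}, a policy is deterministic, online and non-preemptive. It may drop jobs, but it may not idle while it holds an unexpired job. In \cite{RL18} decisions are determined by the queue. We need only \emph{stationarity}: decisions depend on nothing but the history of the current cycle, timed from its first arrival.

Let $N^\pi_t$ be the number of jobs that $\pi$ starts by time $t$, and let $U^\pi_t$ be their total reward. We omit $t$ for totals over a finite input, such as one cycle. In the \emph{dual reward case} the rewards are $w_{min}<w_{max}$, both with positive probability, and jobs are called \emph{low} or \emph{high}. If $H^\pi_t$ counts the high jobs started, then
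\begin{equation}\label{split}
U^\pi_t=w_{min}N^\pi_t+(w_{max}-w_{min})H^\pi_t .
\end{equation}

\begin{definition}
Policy $\pi$ is \emph{as good as} $\pi'$ if $\liminf_{t\to\infty}(U^\pi_t-U^{\pi'}_t)\ge0$ almost surely. It is \emph{better} if this difference tends to $+\infty$ almost surely. It is \emph{optimal} if it is as good as every policy.
\end{definition}

In \cite{RL18} the limits are taken along times at which both queues are empty. Every comparison proved below holds in particular along those times.

\begin{lemma}\label{cycle}
If $\mathbb E(U^\pi-U^{\pi'})>0$ for one cycle, then $\pi$ is better than $\pi'$.
\end{lemma}
\begin{proof}
The differences in successive cycles are i.i.d.\ and integrable, so the strong law of large numbers applies. Inside the $n$th cycle the difference moves by at most $w_{max}K_n$, which is $o(n)$ almost surely.
\end{proof}

\section{Benchmark Scheduling Policies}\label{bench}
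All queues are sorted by expiry time. Ties go to the larger reward and then to the earlier arrival.

\subsection{Earliest Deadline First}
EDF starts the first unexpired job and discards a job only when it has expired. Its quantities carry the superscript $E$.

\subsection{Static Priority}
In the dual reward case, Static Priority (SP) starts the first unexpired high job. If there is none, it starts the first unexpired low job.

\section{The MUD Policy with Look-Ahead $k$}\label{mud}
Let the queue be $x_1,\dots,x_q$, and let $s$ be the time at which the server next becomes free. The \emph{planned start} of $x_i$ is $s+i-1$. A job is \emph{late} if it expires before its planned start. For $k\in\{1,2,\dots,\infty\}$ we define the following policy, whose quantities carry the superscript $k$.

\begin{tcolorbox}
\begin{center}\MUD{k}\end{center}
\emph{At an arrival.} If the server is idle, start the job. Otherwise insert it in the queue. If some job is now late, consider the initial segment that ends with the first late job. Drop its least valuable job, taking the first in case of a tie.

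\medskip
\emph{At a completion time $s$.} Call $x_j$ \emph{admissible} if $j\le k$ and each $x_i$ with $i<j$ expires at time $s+i$ or later. Start the most valuable admissible job, taking the first in case of a tie.
\end{tcolorbox}

Thus \MUD1 always starts the head of the queue. \MUD2 starts the second job if it is more valuable and the first can wait one unit. This is the policy of \cite{RL18}.

No late job remains after either step. For a completion this follows from admissibility. For an arrival, let $z$ be the first late job. After the drop, the jobs behind $z$ regain their old positions, and those ahead of $z$ can only advance. If $z$ stays, it takes the position of a job that expires no later and was not late.

\section{Performance Analysis}\label{analysis}
We first disprove the optimality claim. We then treat general rewards, and finally the dual reward case with a common deadline.

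\subsection{A Counterexample}
\begin{lemma}\label{grid}
Consider a cycle that begins at time $0$, with all internal gaps below $1$ and all deadlines above $1$. Then $N^E\ge N^k$ for every $k$. In the dual reward case, also $H^{SP}\ge H^k$.
\end{lemma}
\begin{proof}
Every interval $(s-1,s)$, for integer $s\ge1$ up to the last arrival time, contains an arrival. That job is unexpired at $s$, and \MUD{k} drops nothing if it is the only waiting job. So all these policies stay busy past the last arrival. They start jobs only at integer times, and for $i>1$ they can use time $s$ for $J_i$ only if $t_i<s\le e_i$.

Take any schedule with these restrictions. At its first disagreement with EDF, EDF starts some job $x$, and the schedule starts another job $y$ or nothing. Start $x$ there instead, and give $y$ the later start time of $x$, if both exist. This is allowed because $y$ expires no earlier than $x$, and the number of jobs does not fall. Repeating the exchange produces EDF. The same argument on the high jobs alone proves the claim for SP.
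\end{proof}

\begin{theorem}\label{false}
Let the gaps be $0.4$ or $10$, the deadlines $2.1$ or $4$, and the rewards $1$ or $1+2^{-12}$, all chosen by independent fair coins. Then EDF is better than \MUD2.
\end{theorem}
\begin{proof}
Consider the following cycle of five jobs.
\begin{center}
\begin{tabular}{l|ccccc}
 & $J_1$ & $J_2$ & $J_3$ & $J_4$ & $J_5$\\\hline
arrival & 0 & 0.4 & 0.8 & 1.2 & 1.6\\
expiry & any & 2.5 & 4.8 & 3.3 & 3.7\\
reward & any & low & high & any & any
\end{tabular}
\end{center}
EDF starts $J_1,J_2,J_4,J_5,J_3$ at times $0,1,2,3,4$. \MUD2 starts $J_3$ at time $1$, because $J_2$ can wait until time $2$. Only times $2$ and $3$ are left for $J_2,J_4,J_5$, so one of them is lost.

The pattern fixes five gaps (including the closing one), four deadlines and two rewards. Its probability is $2^{-11}$, so Lemma~\ref{grid} gives $\mathbb E(N^E-N^2)\ge2^{-11}$. A cycle contains one high job on average. By \eqref{split},
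\[
\mathbb E(U^E-U^2)\ge 2^{-11}-2^{-12}>0,
\]
and Lemma~\ref{cycle} applies.
\end{proof}

This model satisfies all of assumptions A1--A9 of \cite{RL18}, so \cite[Thm.~4]{RL18} is false. The example also refutes \cite[Lemma~1]{RL18}, from which that proof deduces that MUD serves as many jobs as EDF. Exchanging the first two jobs is harmless for the present queue, but it leaves a more urgent job to compete with future arrivals.

\subsection{General Reward Case}
The comparison with EDF becomes true once the exchange is removed. Fix $\theta\ge0$ and call a job \emph{heavy} if its reward exceeds $\theta$.

\begin{definition}
A \emph{block} is an initial segment of the \MUD1 queue whose jobs are heavy and all expire before the planned finishing time of the segment. The empty segment is a block that finishes when the server is next free. Let $h$ be the finishing time of the longest block. A start time is \emph{locked} if that block is nonempty when the job is chosen.
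\end{definition}

At a locked time \MUD1 starts a heavy job. A start time $s$ is locked exactly when $h>s$ just before the choice.

\begin{lemma}\label{block}
The value $h$ never decreases. A heavy job that is dropped, or is started at a locked time, expires before the resulting value of $h$.
\end{lemma}
\begin{proof}
Starting the head of a nonempty block leaves a block with the same finishing time. Idling, or starting any other job, increases $h$.

Next let $x$ arrive during a service, and let $B$ be the longest block. Suppose that a heavy job $y$ is dropped. Then every job up to the first late job $z$ is heavy. These jobs, without $y$, form a block $B'$ that finishes at the planned start of $z$. This is after the expiry of $z$, and hence of $y$.

If $x$ is inserted behind $B$, then either $B$ survives, or $y\in B$ and $B'$ is at least as long as $B$. If $x$ is inserted ahead of the last job of $B$, that job becomes late. So some $y\in B\cup\{x\}$ is dropped, and $y$ is worth no more than $x$. Either $y=x$ or $x$ is heavy. In both cases $(B\cup\{x\})\setminus\{y\}$ is a block as long as $B$.
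\end{proof}

\begin{theorem}\label{edf}
On every input, \MUD1 and EDF have the same start times, and $U^1_t\ge U^E_t$ for all $t$. Under M1 and M2, if the gap has an atom $a<1$, the deadline has an atom $d\ge1$, and the reward is not constant, then \MUD1 is better than EDF.
\end{theorem}
\begin{proof}
Let $Q^1$ and $Q^E$ be the sets of unexpired waiting jobs. First take $\theta=0$. We show by induction over events that the start times agree, that $Q^1\subseteq Q^E$, and that every job of $Q^E\setminus Q^1$ expires before $h$. Arrivals preserve this by Lemma~\ref{block}. At a completion time $s$, if $Q^1$ is empty then $h=s$, so $Q^E$ is empty too. Otherwise both policies start a job. If EDF's job lies in $Q^1$, it is the head of $Q^1$ and both start it. If not, its expiry lies in $[s,h)$. Then $s$ is locked, and the job started by \MUD1 expires before $h$. This completes the induction.

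Now take any $\theta$, and suppose that EDF starts a heavy job $x$ at an unlocked time $s$. If \MUD1 does not start $x$ at $s$, then $x$ left $Q^1$ earlier. Its expiry is at least $s=h$, so by Lemma~\ref{block} it was started at an unlocked time. Thus, up to any time $t$, \MUD1 starts at least as many heavy jobs as EDF at unlocked times. At locked times it always starts a heavy job. Integrating the two counts over $\theta\ge0$ gives $U^1_t\ge U^E_t$.

Finally, consider a cycle with gaps $a$ and deadlines $d$ that ends with its first late arrival, and whose last reward exceeds all the others. It has positive probability. EDF loses the last job. That job finds a nonempty queue because $d\ge1$, so \MUD1 loses a cheaper one. Apply Lemma~\ref{cycle}.
\end{proof}

\subsection{Common Deadline and Dual Reward Case}
From now on $D_i=D$ for every job, so jobs expire in order of arrival.

\begin{lemma}\label{count}
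On a finite input with a common deadline, all the policies \MUD{k} have the same start times, and no schedule serves more jobs.
\end{lemma}
\begin{proof}
A new job goes last and is the only one that can be late. Let $i_1<i_2<\cdots$ index the arrivals that cause no drop. Each adds one start time $s_r$. We have $i_1=1$ and $s_1=t_1$. Then $i_r$ is the first index $i>i_{r-1}$ with $e_i\ge s_{r-1}+1$, and $s_r=\max(t_{i_r},s_{r-1}+1)$. This recursion does not involve $k$.

In any schedule, two jobs served out of arrival order can trade start times. So suppose that it starts $J_{j_r}$ at time $s'_r$, where both $j_r$ and $s'_r$ increase with $r$. Clearly $j_1\ge i_1$ and $s'_1\ge s_1$. If $j_{r-1}\ge i_{r-1}$ and $s'_{r-1}\ge s_{r-1}$, then $e_{j_r}\ge s'_r\ge s_{r-1}+1$. Hence $i_r$ exists, $j_r\ge i_r$ and $s'_r\ge s_r$.
\end{proof}

\begin{definition}
A policy is \emph{count-maximal} on $J_1,\dots,J_n$ if, for every $m\le n$, it serves the largest possible number of jobs when the input is $J_1,\dots,J_m$.
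\end{definition}

By Lemma~\ref{count}, every \MUD{k} is count-maximal on every finite input with a common deadline.

\begin{theorem}\label{path}
Let $\pi$ be count-maximal on a finite input with a common deadline and two rewards. After every event, $\pi$ has started as many jobs as \MUD\infty{} and no more high jobs. Hence $U^\infty_t\ge U^\pi_t$ for all $t$.
\end{theorem}
\begin{proof}
Suppose that at some first event only one of the policies starts a job, and delete all later arrivals. The other policy has an empty queue, so the totals differ, contrary to count-maximality. Hence the two policies start jobs at the same events.

Suppose that $\pi$ first gets ahead in high jobs at time $t$. Both policies have previously started the same number $H$ of high jobs. Now $\pi$ starts a high job and \MUD\infty{} starts a low one. Delete all later arrivals. Just before the choice, let \MUD\infty{} hold $u$ high jobs and $l$ low jobs. From $t$ on, let $\pi$ serve $u'\ge1$ high jobs and $l'$ low jobs. Count-maximality gives $u+l=u'+l'$.

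We claim that $u'\le u$. If \MUD\infty{} has dropped no high job, then $H+u$ counts all high arrivals and the claim is clear. Otherwise consider its last such drop. It had then started $H_0$ high jobs and was left with a queue of $q$ jobs, all high. If $b$ high jobs arrived afterwards, then
\[
H+u=H_0+q+b .
\]
At that drop both servers were busy until the same time $s$. The new job was late, so every job that had arrived expires before $s+q$. Policy $\pi$ can therefore start at most $q$ more of them. It had started at most $H_0$ high jobs, so $H+u'\le H_0+q+b$. This proves the claim.

It follows that $u\ge1$ and $l\le l'$. Policy $\pi$ starts $l'$ low jobs at distinct times among $t+1,t+2,\dots$. So, for each $i\le l$, at least $l-i+1$ low jobs expire at $t+i$ or later. Whenever \MUD\infty{} serves or drops a low job, it takes the oldest one it holds. Its $l$ low jobs are therefore the $l$ most recent low arrivals, and the $i$th of them expires at $t+i$ or later. Thus its first high job is admissible, and it would not have started a low job.
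\end{proof}

When the rewards are close, giving up a job does not pay on average. This removes the restriction to count-maximal competitors.

\begin{theorem}\label{opt}
Assume M1, M2, a common deadline $D$, and two rewards with
\begin{equation}\label{close}
\frac{w_{max}}{w_{min}}<1+\frac{\beta^2}{1+\beta D}.
\end{equation}
Then \MUD\infty{} is optimal among stationary online policies.
\end{theorem}
\begin{proof}
Fix $\pi$ and consider one cycle. Let $\sigma$ be the least $m\le K$ such that $\pi$ is not count-maximal on $J_1,\dots,J_m$, with $\sigma=\infty$ if there is none. When $\sigma=\infty$, Theorem~\ref{path} shows that $\pi$ is never ahead during the cycle. This settles the case $\mathbb P(\sigma<\infty)=0$.

Otherwise condition on $\sigma=m$, an event determined by the first $m$ jobs. Then $K=m$ with probability $\beta$, and $K-m$ has mean $1/\beta-1$. By Lemma~\ref{count} and the definition of $\sigma$,
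\[
N^\infty-N^\pi\ge\mathbf 1\{K=m\}.
\]
By Theorem~\ref{path} for $J_1,\dots,J_{m-1}$, policy $\pi$ is not ahead in high jobs when $J_m$ arrives. Afterwards it starts at most $D+1$ of the first $m$ jobs, since they expire by $t_m+D$. Therefore
\[
H^\pi-H^\infty\le D+1+K-m .
\]
By \eqref{split}, the conditional mean of $U^\infty-U^\pi$ is at least
\[
w_{min}\beta-(w_{max}-w_{min})(D+1/\beta),
\]
which is positive by \eqref{close}. So $\mathbb E(U^\infty-U^\pi)>0$, and Lemma~\ref{cycle} applies.
\end{proof}

We next determine how much look-ahead is needed.

\begin{theorem}\label{look}
Assume a common deadline $D$ and any two rewards, and let $k$ be finite.
\begin{enumerate}[label=(\alph*)]
\item If $D\le k$, then \MUD{k} coincides with \MUD\infty.
\item If $D>k$, M1 holds and the arrivals are Poisson of any rate, then \MUD\infty{} is better than \MUD{k}.
\end{enumerate}
\end{theorem}
\begin{proof}
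At a completion time $s$, all waiting jobs expire before $s+D$ and none is late. So there are at most $\lceil D\rceil$ of them, which proves (a).

For (b), Theorem~\ref{path} gives $U^\infty\ge U^k$ in every cycle. By Lemma~\ref{cycle}, it suffices to obtain strict inequality with positive probability. Put $\varepsilon=\min(1,D-k)$. Let the cycle consist of one job at time $0$, then $k$ low jobs followed by one high job in $(1-\varepsilon,1)$, and then $\lceil D\rceil$ high jobs in $(1,2)$. This has positive probability.

The $k+1$ jobs of the middle group expire after time $k+1$, so all of them are waiting at time $1$. There \MUD{k} starts a low job and \MUD\infty{} starts the high one. If either queue held a low job at time $2$, no high job would have been dropped from it, and it would hold more than $\lceil D\rceil$ jobs. Hence from time $2$ on both policies serve only high jobs, and by Lemma~\ref{count} they serve equally many. Thus $U^\infty-U^k=w_{max}-w_{min}$.
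\end{proof}

In particular, Theorems~\ref{path} and~\ref{opt} hold for the original policy \MUD2 when $D\le2$. In the range $D>2$ assumed in \cite{RL18}, Poisson arrivals give a counterexample for every pair of rewards, with a competitor that serves the same number of jobs.

\begin{remark}
Some bound on the reward ratio is necessary in Theorem~\ref{opt}. Take $D=2.2$ and equally likely gaps $0.7$ and $10$. Consider a cycle of six low jobs followed by three high jobs. The high jobs arrive at $4.2$, $4.9$ and $5.6$, and SP starts them at times $5$, $6$ and $7$. At time $5$, \MUD\infty{} starts the low job that expires at $5.7$, and so it loses a high job. Lemma~\ref{grid} gives $\mathbb E H^{SP}>\mathbb E H^\infty$. By \eqref{split} and Lemma~\ref{cycle}, SP is better once $w_{max}/w_{min}$ is large enough.
\end{remark}

\section{Conclusion}\label{concl}
The dual reward optimality theorem of \cite{RL18} fails for two separate reasons. The exchange at the head of the queue can lose a job, and a look-ahead of two can miss a valuable one. Without the exchange, MUD dominates EDF on every input with unit service times. With full look-ahead, a common deadline and two rewards, it dominates every count-maximal policy, and it is optimal under M1, M2 and \eqref{close}. Condition \eqref{close} is restrictive in heavy traffic, and we do not claim that it is sharp. We have not determined an optimal policy for general deadlines or reward ratios, nor examined the separate claim about two service times in \cite[Thm.~5]{RL18}.

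\end{document}
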